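\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[plain]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{COVPROD: Gene Regulatory Network Inference from Far Fewer Cells than Genes under Random Expression Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the product of the sample covariance matrices at two time points, divided by an explicit scalar, can estimate a directed gene regulatory network from unpaired cells. We assume that the cells initially differ along $k$ expression programs with independent Gaussian loadings, drawn independently of the dynamics. The dynamics may be nonlinear and may contain feedback. It needs a bounded Jacobian with positive mean diagonal, and all fluctuations need light tails. For $n$ genes and $\varepsilon^{-2}\log n\lesssim k\lesssim\varepsilon^2n$, we prove that $O(\sqrt{k\log n}/\varepsilon)$ cells per time point recover every entry of the mean Jacobian to accuracy $\varepsilon$. No method can improve this number by more than a constant factor, even for linear dynamics and any fixed number of evenly spaced time points. At the lower end of the range of $k$, it is $O(\varepsilon^{-2}\log n)$, which would be necessary even if the cells could be followed over time.
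\end{abstract}

\section{Introduction}
A gene regulatory network (GRN) records which genes act on which others, and with what sign. Single-cell sequencing is a rich source of data for inferring it, but sequencing destroys the cell. A time course therefore consists of different cells at different times, and the time-lagged correlations that would orient the edges are never observed.

The WENDY method \cite{wendy} replaces these correlations by the equation
\begin{equation}
K_1=B^\T K_0B. \label{wendy}
\end{equation}
Here $K_0,K_1$ are the covariance matrices of $n$ genes at times $0,t$, and $B=I+tA$ for the GRN $A$. Eq.~\ref{wendy} leaves an orthogonal matrix undetermined. The QWENDY method of Wang and Tian \cite{qwendy} determines it from four evenly spaced time points, under nondegeneracy conditions. Their guarantee concerns exact, invertible covariance matrices and a linear, time-homogeneous model. As they point out, actual dynamics is nonlinear, and an experiment has hundreds of cells per time point, far fewer than genes. This raises the question of whether a directed network can be learned at all from so few unpaired cells.

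We give a positive answer for populations whose initial variation comes from $k$ random expression programs. The method, named COVPROD, is the formula
\[
\hat B=\text{scalar}\times\hat K_0\hat K_1,
\]
where $\hat K_0,\hat K_1$ are sample covariance matrices from $m$ cells each. Suppose that the program loadings are independent Gaussian variables, independent of the dynamics, and that the fluctuations have light tails. Suppose also that the Jacobian of the dynamics is bounded and has positive mean diagonal. Theorem~\ref{main} shows that every entry of the mean Jacobian is then recovered with error of order
\begin{equation}
\delta=\frac{\sqrt{k\log n}}{m}+\sqrt{\frac{\log n}{k}}+\sqrt{\frac kn}, \label{delta}
\end{equation}
provided that $\delta$ is small. For fixed accuracy, the number of cells runs from $O(\log n)$, when $k$ is a large multiple of $\log n$, to $O(\sqrt{n\log n})$, when $k$ is a small multiple of $n$. Theorem~\ref{lower} shows that the first term of Eq.~\ref{delta} is optimal, and that a fixed number of additional evenly spaced time points does not change its order.

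There are two further consequences. For sufficiently sparse linear networks, a thresholding iteration replaces the second term by the rate $\sqrt{(\log n)/m}$ of paired data (Theorem~\ref{sparse}). For nonlinear stochastic differential equations observed over a short interval, all edges and signs are recovered exactly if the mean edge strengths are bounded away from zero (Corollary~\ref{sde}).

Section~\ref{sec2} describes related work. Section~\ref{sec3} presents COVPROD and proves its guarantees. Section~\ref{sec4} proves the lower bounds. Sections~\ref{sec5} and~\ref{sec6} give conclusions and discuss the assumptions.

\section{Literature review}
\label{sec2}
Most theory for unpaired time courses concerns identifiability from exact distributions. Aalto and Gon\c{c}alves \cite{aalto19} studied linear systems observed through population snapshots. Together with Lamoline \cite{aalto22}, they showed that means and covariances at three time points suffice for identification. Guan et al.\ \cite{guan} treated linear stochastic differential equations observed continuously, and Yu and Li \cite{yuli} treated nonlinear ones with generic initial densities. Finite-sample results include those of Nguyen and Malysheva \cite{nguyen} for drifts in a finite basis, and those of Yi, Balakrishnan and Mena \cite{yi} for gradient velocity fields in fixed dimension. We know of no earlier guarantee for a directed network with fewer unpaired, unlabeled cells than genes.

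Another approach restores a link between the samples. Optimal transport \cite{wot} infers a coupling from similarity between cells. Pseudo-panels \cite{deaton} and instrumental variable methods for unpaired data \cite{schur} use a variable observed in both samples. The programs below act as instruments, but they are not observed. For empirical evidence of low-dimensional structure in expression data, see \cite{heimberg}.

Several ingredients have precedents elsewhere. In seeded graph matching, a product of two adjacency matrices improves a partially correct matching \cite{lubars,seeds}. In our setting, the dependence of each gene on its own past supplies the seeds. Scalars such as $\tr(K_0K_1)$ can be estimated with fewer samples than dimensions \cite{lichen,kong}. Gaussian integration by parts allows linear estimators to tolerate unknown nonlinearities \cite{plan}. Our refinement for sparse networks is iterative hard thresholding \cite{iht}.

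\section{Methods}
\label{sec3}
\subsection{Setup}
Expression levels are row vectors. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_\F$, $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. A random vector $W$ is \emph{$L$-concentrated} if $\|f(W)-\E f(W)\|_{\psi_2}\le L$ for every $1$-Lipschitz function $f$. It is \emph{$L$-sub-Gaussian} if this holds for linear $1$-Lipschitz $f$.

A $k\times n$ matrix $V$, with columns $V_1,\ldots,V_n$, holds the loadings of $k$ programs on $n$ genes. It is unknown and common to all cells. Each cell has initial program activities $z\in\mathbb R^k$. If the cell is measured at time $0$ or at time $t$, we observe, respectively,
\begin{equation}
X=zV+\eta,\qquad Y=F(zV). \label{model}
\end{equation}
The vector $\eta$ contains the baseline expression and all other initial variation. The random map $F:\mathbb R^n\to\mathbb R^n$ describes the evolution of the cell, including the effects of $\eta$, intrinsic noise and measurement noise. The objects $V$, $z$ and $(\eta,F)$ are independent, and $z,\eta,F$ are drawn afresh for each cell. We measure $m$ cells at time $0$ and $m$ other cells at time $t$.

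Let $\nabla F$ be the matrix with $(i,j)$ entry $\partial F_j/\partial u_i$. Our target is the mean Jacobian
\[
B=\E\,\nabla F(zV),
\]
where the expectation is over $V$, $z$ and $F$. If $F_j$ does not depend on gene $i$, then $B_{ij}=0$. If it is strictly monotone in gene $i$, with the same direction in all cells, then $B_{ij}$ has the corresponding sign. We call the dynamics \emph{linear} if $F(u)=uB+\xi$ for a random vector $\xi$. The choice $\xi=\eta B+\text{constant}$ gives Eq.~\ref{wendy}.

Fix $L\ge1$. We use the following conditions.

\noindent(1) The entries of $V$ are independent $N(0,1/k)$ variables.

\noindent(2) $\E z=0$, $\E|z|^2=k$, and $z$ is $L$-concentrated.

\noindent(3) $F$ is continuously differentiable, with $\|\nabla F(u)\|\le L$ and $\sum_i|\nabla F(u)_{ij}|\le L$ for all $u,j$. The vectors $\eta$ and $F(u)$, for each fixed $u$, are $L$-sub-Gaussian.

\noindent(4) $\tau:=\tr B/n\ge1/L$.

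Condition (4) says that, on average, a gene has not forgotten its own initial level by time $t$. The conditions allow feedback loops, correlated noise and dynamics that changes with time.

From now on, $C$ and $c$ are positive constants depending only on $L$, and $a\lesssim b$ or $a=O(b)$ means $|a|\le Cb$. Put
\[
\Lambda=\Cov(z),\qquad\Sigma=\Cov(\eta),\qquad\beta=\tr(\Lambda^2)/k.
\]
Then $\|\Lambda\|,\|\Sigma\|\lesssim1$. Since $\tr\Lambda=k$, we also have $1\le\beta\lesssim1$. The population covariance matrices are
\[
K_0=\Cov(X\mid V)=V^\T\Lambda V+\Sigma,\qquad K_1=\Cov(Y\mid V).
\]

\subsection{Algorithm details}
We first motivate the method in the simplest case, where $\Lambda=I$, $\eta=0$ and $F(u)=uB$. Rigorous estimates follow in Section~\ref{correct}.

\noindent\textbf{Step} (1): Form $T=\hat K_0\hat K_1$. In the simplest case,
\[
K_0K_1=V^\T\,(VB^\T V^\T)\,VB.
\]
The middle factor is a $k\times k$ matrix with expectation $(\tr B/k)I$. Its entries are sums over all genes, so it is close to this expectation when $k\ll n$. When $k\gg\log n$, the matrix $V^\T V$ is entrywise close to $I$. We thus expect $T\approx(n\tau/k)B$ entrywise.

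\noindent\textbf{Step} (2): Remove the unknown factor. Split the cells from time $0$ into two halves, and let $T'$ be the product of their sample covariance matrices. We expect $\tr T\approx n^2\tau^2/k$ and $\tr T'\approx n^2/k$. This suggests
\begin{equation}
\hat B=\frac{n\,T}{\sqrt{\tr T\,\tr T'}}. \label{est}
\end{equation}

\noindent\textbf{Step} (3), optional: Suppose that the dynamics is linear and each column of $B$ has at most $s$ nonzero entries. The error from replacing $V^\T V$ by $I$ can then be corrected. Put $\hat H=nT'/\tr T'$, start from $B^{(0)}=0$, and iterate
\begin{equation}
B^{(\ell+1)}=\mathcal H_s\big(B^{(\ell)}+\hat B-\hat HB^{(\ell)}\big). \label{iter}
\end{equation}
Here $\mathcal H_s$ keeps the $s$ entries of largest absolute value in each column and sets the others to zero.

Algorithm~\ref{alg} summarizes the method. Steps (1) and (2) have no tuning parameter and do not use $k$. They take $O(mn^2)$ operations when $m\le n$.

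\begin{algorithm}[!htbp]
\caption{Workflow of the COVPROD method.}
\label{alg}
\begin{enumerate}
\item \textbf{Input} $m$ cells from time $0$ and $m$ cells from time $t$
\item \textbf{Calculate} $T=\hat K_0\hat K_1$, and $T'$ from two halves of the first sample

(\textbf{Check} that $\tr T>0$ and $\tr T'>0$)
\item \textbf{Output} $\hat B$ from Eq.~\ref{est} and the GRN $\hat A=(\hat B-I)/t$
\item For a sparse linear network, \textbf{repeat} Eq.~\ref{iter} $\lceil\log_2n\rceil$ times and \textbf{output} the last iterate $\tilde B$
\end{enumerate}
\end{algorithm}

\subsection{Correctness of the COVPROD method}
\label{correct}
\begin{theorem}
\label{main}
Assume conditions (1)--(4), and let $\delta$ be given by Eq.~\ref{delta}. If $\delta\le c$, then with probability at least $1-1/n$ over $V$ and the cells,
\[
\|\hat B-B\|_{\max}\le C\delta.
\]
In particular, the error is at most $\varepsilon\in(0,1]$ with this probability if
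\[
C\varepsilon^{-2}\log n\le k\le c\,\varepsilon^2n,\qquad m\ge C\sqrt{k\log n}/\varepsilon.
\]
\end{theorem}

Theorem~\ref{main} is consistent with the non-uniqueness in Eq.~\ref{wendy}, because the network is fixed before $V$ is drawn. It does not exclude other solutions that are tailored to the realized $V$.

The arithmetic--geometric mean inequality gives $\sqrt{(\log n)/m}\le\delta$. By taking $c$ small, we may therefore assume that $n$ is large, $\log n\le k\le n$, and $m\ge4\log n$. We call an event \emph{likely} if it fails with probability $O(n^{-4})$. The proofs use four standard facts, in which $C$ is absolute.

\noindent(F1) Let $P,Q$ be random variables that are $p$-sub-Gaussian and $q$-sub-Gaussian. For $m\ge\log n$ independent copies of $(P,Q)$, the sample covariance is within $Cpq\sqrt{(\log n)/m}$ of $\Cov(P,Q)$, with probability at least $1-n^{-6}$. This follows from Bernstein's inequality \cite[Chapter 2]{hdp}.

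\noindent(F2) An $m\times d$ matrix with independent, centered, $p$-sub-Gaussian rows has operator norm at most $Cp(\sqrt m+\sqrt d+u)$, with probability at least $1-2e^{-u^2}$. This is the usual net argument \cite[Chapter 4]{hdp}.

\noindent(F3) For a standard Gaussian vector $g$, a locally Lipschitz $f$ and $q\ge2$, we have $\|f(g)-\E f(g)\|_q\le C\sqrt q\,\big\||\nabla f(g)|\big\|_q$ \cite{pisier}.

\noindent(F4) Let the column vector $x$ have independent, centered, $p$-sub-Gaussian coordinates. Then $|x^\T Mx-\E x^\T Mx|\le Cp^2(\sqrt u\|M\|_\F+u\|M\|)$, with probability at least $1-2e^{-u}$ \cite{hw}.

Define
\[
\Omega=1+\max_i|V_i|+\sqrt{k/n}\,\|V\|.
\]
Applying (F2) to $V$ and its columns gives $\mathbb P(\Omega>C+Cu/\sqrt k)\le2(n+1)e^{-u^2}$. Since $k\ge\log n$, the event $\Omega\lesssim1$ is likely, and $\|\Omega\|_q\lesssim1$ for $q\le3\log n$.

\begin{lemma}
\label{tails}
Condition on $V$, and let $w\in\mathbb R^n$ be a fixed column vector. After centering,
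\[
\|X_i\|_{\psi_2}\lesssim\Omega,\qquad\|Xw\|_{\psi_2}\lesssim|Vw|+|w|,
\]
\[
\|Y_j\|_{\psi_2}\lesssim\Omega,\qquad\|Yw\|_{\psi_2}\lesssim\Omega\sqrt{n/k}\,|w|.
\]
\end{lemma}
\begin{proof}
The bounds for $X$ follow from Eq.~\ref{model}. Put $\bar F(u)=\E F(u)$, and write $Y=[F(zV)-\bar F(zV)]+\bar F(zV)$. Given $z$, the first term is centered and $L$-sub-Gaussian. By condition (3), the function $z\mapsto\bar F(zV)w$ has Lipschitz constant at most $L\|V\||w|$. The function $z\mapsto\bar F_j(zV)$ has Lipschitz constant at most $L\max_i|V_i|$. Now apply condition (2).
\end{proof}

When $m<k$, the matrices $\hat K_0,\hat K_1$ are poor approximations of $K_0,K_1$ in operator norm. The next lemma shows that their product can still be accurate entrywise.

\begin{lemma}
\label{sampling}
It is likely that
\[
\frac kn\|T-K_0K_1\|_{\max}\lesssim\sqrt{\frac{\log n}m}+\frac{\sqrt{k\log n}}m.
\]
\end{lemma}
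\begin{proof}
Condition on a matrix $V$ with $\Omega\lesssim1$. The two samples are then independent. Fix $i,j$, let $e_i,e_j$ be coordinate vectors, and put $w=\hat K_1e_j$. We have
\begin{equation}
(T-K_0K_1)_{ij}=e_i^\T(\hat K_0-K_0)w+(K_0e_i)^\T(\hat K_1-K_1)e_j. \label{split}
\end{equation}
Every estimate below fails with probability $O(n^{-6})$.

Since $|K_0e_i|\lesssim\sqrt{n/k}$, Lemma~\ref{tails} shows that $YK_0e_i$ is $O(n/k)$-sub-Gaussian. By (F1), the second term of Eq.~\ref{split} is $O\big((n/k)\sqrt{(\log n)/m}\big)$.

For the first term, let $\mathbf Y$ be the $m\times n$ data matrix at time $t$, with the population mean subtracted from each row. Let $y$ be its $j$th column with the sample mean subtracted. Then $w=\mathbf Y^\T y/m$. By Lemma~\ref{tails}, the rows of $\mathbf Y$ are $O(\sqrt{n/k})$-sub-Gaussian, and the rows of the $m\times k$ matrix $\mathbf YV^\T$ are $O(n/k)$-sub-Gaussian. Hence (F2) gives
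\[
|y|\lesssim\sqrt m,\qquad\|\mathbf Y\|\lesssim\sqrt{\frac nk}(\sqrt m+\sqrt n),\qquad\|\mathbf YV^\T\|\lesssim\frac nk(\sqrt m+\sqrt k).
\]
Consequently
\[
|Vw|+|w|\lesssim\frac nk\Big(1+\sqrt{\frac km}\Big).
\]
Condition also on the sample at time $t$, and apply (F1) to $X_i$ and $Xw$. The first term of Eq.~\ref{split} is at most the last display times $C\sqrt{(\log n)/m}$. A union bound over $i,j$ finishes the proof.
\end{proof}

The main step is that a cell measured at time $t$ retains a linear record of its initial program activities, even under nonlinear dynamics. Subtracting a deterministic vector from $F$ changes neither $B$ nor any covariance matrix. We may therefore assume that $\E F(g)=0$ for an independent standard Gaussian vector $g\in\mathbb R^n$.

\begin{lemma}
\label{memory}
Fix $i$, and put $h=\Lambda V_i$ and $R=(k/n)YV^\T h$. With norms taken over $V,z,F$, we have $\|Y_j\|_4\lesssim1$ for every $j$, and
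\[
\|R-\tau zh\|_2\lesssim\frac1{\sqrt k}+\sqrt{\frac kn}.
\]
\end{lemma}
\begin{proof}
Write $z=r\sqrt k\,v$, where $r\ge0$ and $v$ is a unit row vector, chosen arbitrarily if $z=0$. Condition (2), applied to $|z|$, gives $\|r-1\|_4\lesssim k^{-1/2}$. Define
\[
g=\sqrt k\,vV,\qquad V^\perp=(I-v^\T v)V.
\]
Given $z$ and $F$, the vector $g$ is standard Gaussian and independent of $V^\perp$. Moreover, $Y=F(rg)$ and $V=v^\T g/\sqrt k+V^\perp$.

By condition (3) and (F3), $\|F_j(g)\|_4\lesssim1$. The bound on column sums gives
\[
|F_j(rg)-F_j(g)|\le L|r-1|\max_l|g_l|.
\]
The right side has $L^4$ norm $O(\sqrt{(\log n)/k})=O(1)$. Thus $\|Y_j\|_4\lesssim1$, and hence $\big\||Y|\big\|_4\lesssim\sqrt n$.

Next consider $S=Yg^\T/n$. We decompose it as
\[
S=\frac{[F(rg)-F(g)]g^\T}n+\frac{[F(g)-\bar F(g)]g^\T}n+\frac{\bar F(g)g^\T}n.
\]
The first term is bounded by $L|r-1||g|^2/n$, so its $L^4$ norm is $O(k^{-1/2})$. Conditioning on $g$ shows that the second has $L^4$ norm $O(n^{-1/2})$. The gradient of the third has length at most $(|\bar F(g)|+L|g|)/n$. By (F3), the third term is within $O(n^{-1/2})$ of its mean in $L^4$. Therefore $\|S-\E S\|_4\lesssim k^{-1/2}$. Gaussian integration by parts gives
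\[
\E S=\E\big[r\tr\nabla F(rg)\big]/n=\tau+O(k^{-1/2}),
\]
since $|\tr\nabla F|\le Ln$. We conclude that $\|S-\tau r\|_4\lesssim k^{-1/2}$.

Substituting the decomposition of $V$ into $R$ yields
\begin{equation}
R-\tau zh=(S-\tau r)\sqrt k\,vh+\frac kn\sum_{l\ne i}Y_l\,(V_l^\perp)^\T h+\frac knY_i\,(V_i^\perp)^\T h. \label{three}
\end{equation}
Given $z$, the variable $\sqrt k\,vh$ is centered Gaussian with variance $|v\Lambda|^2\lesssim1$. By H\"older's inequality, the first term of Eq.~\ref{three} has $L^2$ norm $O(k^{-1/2})$.

Given $(z,F,g,V_i)$, the vectors $V_l^\perp$ with $l\ne i$ are independent and centered, with covariance at most $I/k$. The sum in the second term thus has conditional second moment at most $|Y|^2|h|^2/k$, whose expectation is $O(n/k)$. The second term has $L^2$ norm $O(\sqrt{k/n})$.

The third term is bounded by $C(k/n)|Y_i||V_i|^2$, and has $L^2$ norm $O(k/n)$.
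\end{proof}

\begin{lemma}
\label{population}
It is likely that
\[
\Big\|\frac knK_0K_1-\beta\tau B\Big\|_{\max}\lesssim\sqrt{\frac{\log n}k}+\sqrt{\frac kn}.
\]
\end{lemma}
\begin{proof}
Fix $i,j$, and use $h,R$ from Lemma~\ref{memory}. Since $K_0e_i=V^\T h+\Sigma e_i$,
\[
\frac kn(K_0K_1)_{ij}=\Phi(V)+\frac kn\Cov(Y\Sigma e_i,Y_j\mid V),\qquad\Phi(V):=\Cov(R,Y_j\mid V).
\]
By Lemma~\ref{tails}, the term containing $\Sigma$ is $O(\Omega^2\sqrt{k/n})$. It remains to find the mean of $\Phi$ and to control its fluctuation.

By Lemma~\ref{memory}, the Cauchy--Schwarz inequality and $\E z=0$,
\[
\E\Phi=\tau\,\E\big[z\Lambda V_i\,F_j(zV)\big]+O\big(k^{-1/2}+\sqrt{k/n}\big).
\]
Integrating by parts in the Gaussian column $V_i$, with $z$ and $F$ fixed, gives
\[
\E\big[z\Lambda V_i\,F_j(zV)\big]=\E\Big[\frac{z\Lambda z^\T}k\,\nabla F(zV)_{ij}\Big].
\]
The function $z\mapsto|z\Lambda^{1/2}|$ is $O(1)$-Lipschitz and has second moment $\beta k$. By condition (2), $\E|z\Lambda z^\T/k-\beta|\lesssim k^{-1/2}$. The entries of $\nabla F$ are bounded by $L$, so
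\begin{equation}
\E\Phi=\beta\tau B_{ij}+O\big(k^{-1/2}+\sqrt{k/n}\big). \label{mean}
\end{equation}

Now write $\Phi=(k/n)\Cov(Yw,Y_j\mid V)$ with $w=V^\T\Lambda V_i$. Differentiate with respect to $V$ in a direction $\Delta$ with $\|\Delta\|_\F=1$, and denote derivatives by dots. The bound on $\nabla F$ justifies differentiating under the expectation. We have
\[
\dot w=\Delta^\T\Lambda V_i+V^\T\Lambda\Delta_i,\qquad\dot Y=z\Delta\,\nabla F(zV).
\]
It follows that
\[
|w|\lesssim\Omega^2\sqrt{n/k},\qquad|\dot w|\lesssim\Omega\sqrt{n/k},\qquad\E\big[|\dot Y|^2\mid V\big]\le L^2\|\Lambda\|\lesssim1.
\]
By the product rule and Lemma~\ref{tails}, with covariances taken given $V$,
\begin{align*}
|\dot\Phi|&=\frac kn\big|\Cov(Y\dot w,Y_j)+\Cov(\dot Yw,Y_j)+\Cov(Yw,\dot Y_j)\big|\\
&\lesssim\frac kn\Big(\Omega^2\sqrt{n/k}\,|\dot w|+\Omega|w|+\Omega\sqrt{n/k}\,|w|\Big)\lesssim\Omega^3.
\end{align*}
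Apply (F3) to the standard Gaussian matrix $\sqrt kV$ with $q=\log n$. This gives $\|\Phi-\E\Phi\|_q\lesssim\sqrt{(\log n)/k}$. By Markov's inequality, $|\Phi-\E\Phi|$ exceeds $e^6$ times this norm with probability at most $n^{-6}$. Combine this with Eq.~\ref{mean} and take a union bound over $i,j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemmas~\ref{sampling} and~\ref{population}, it is likely that $(k/n)T=\beta\tau B+O(\delta)$ entrywise. The matrix $T'$ is the same statistic for the dynamics $F(u)=u+\eta$, with half as many cells. So it is also likely that $(k/n)T'=\beta I+O(\delta)$ entrywise. Averaging the diagonal entries gives
\[
\frac k{n^2}\tr T=\beta\tau^2+O(\delta),\qquad\frac k{n^2}\tr T'=\beta+O(\delta).
\]
Since $\beta\ge1$, $\tau\ge1/L$ and $\delta\le c$, both traces are positive, and
\[
\hat B_{ij}=\frac{\beta\tau B_{ij}+O(\delta)}{\beta\tau+O(\delta)}=B_{ij}+O(\delta).\qedhere
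\]
\end{proof}

\subsection{Linear networks}
In the linear case, we need less information about the distributions of $V$ and $z$. Under sparsity, the error is also no longer limited by $\sqrt{(\log n)/k}$.

\begin{theorem}
\label{sparse}
Let the dynamics be linear, and assume conditions (3) and (4). In place of (1) and (2), assume that $\sqrt kV$ has independent, centered, $L$-sub-Gaussian entries of variance one, and that $z$ is $L$-sub-Gaussian with $\E z=0$ and $\E|z|^2=k$. Then the conclusion of Theorem~\ref{main} holds.

Suppose in addition that each column of $B$ has at most $s$ nonzero entries and that $s\delta\le c$. Then, with probability at least $1-1/n$,
\[
\|\tilde B-B\|_{\max}\le C\delta',\qquad\delta':=\sqrt{\frac{\log n}m}+\frac{\sqrt{k\log n}}m+\sqrt{\frac kn}.
\]
\end{theorem}
\begin{proof}
The bounds on $\Omega$ remain valid. So do Lemmas~\ref{tails} and~\ref{sampling}, because concentration of $z$ is now applied only to affine functions. Put $H=V^\T\Lambda^2V$. We claim that the following bounds are likely:
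\begin{equation}
\Big\|\frac knVB^\T V^\T-\tau I\Big\|\lesssim\sqrt{\frac kn},\qquad\|H-\beta I\|_{\max}\lesssim\sqrt{\frac{\log n}k}, \label{hw1}
\end{equation}
\begin{equation}
\frac{\tr(HB)}n=\beta\tau+O(n^{-1/2}),\qquad\frac{\tr H}n=\beta+O(n^{-1/2}). \label{hw2}
\end{equation}
All of them follow from (F4), applied to the entries of $\sqrt kV$.

For unit vectors $x,y\in\mathbb R^k$, the quadratic form $k\,x^\T VB^\T V^\T y$ has mean $n\tau x^\T y$. Its matrix has Frobenius norm $O(\sqrt n)$ and operator norm $O(1)$. Take $u=Ck$ and a union bound over two $1/4$-nets, each of size at most $9^k$. This proves the first bound. For $H_{ij}$, the two norms are $O(k^{-1/2})$ and $O(k^{-1})$. For the normalized traces, they are $O((nk)^{-1/2})$ and $O((nk)^{-1})$. Taking $u=6\log n$ proves the remaining bounds.

With $Q=\Cov(\xi)$, we have $K_1=B^\T V^\T\Lambda VB+Q$, so
\[
\frac knK_0K_1=V^\T\Lambda\Big(\frac knVB^\T V^\T\Big)\Lambda VB+\frac knV^\T\Lambda VQ+\frac kn\Sigma K_1.
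\]
Suppose that $\Omega\lesssim1$. The columns of $V$ and $VB$ then have length $O(1)$. The entries of the last two terms are $O(\sqrt{k/n})$, by $\|Q\|\lesssim1$ and Lemma~\ref{tails}. Eq.~\ref{hw1} and Lemma~\ref{sampling} now give, entrywise,
\[
\frac knT=\tau HB+O(\delta'),\qquad\frac knT'=H+O(\delta').
\]
Normalizing with the help of Eq.~\ref{hw2}, we obtain
\[
\hat B=HB/\beta+O(\delta'),\qquad\hat H=H/\beta+O(\delta').
\]
The absolute column sums of $B$ are at most $L$, and $\delta'\le2\delta$. Therefore
\[
\|\hat B-B\|_{\max}\lesssim\delta,\qquad\|\hat H-I\|_{\max}\lesssim\delta,\qquad\|\hat B-\hat HB\|_{\max}\lesssim\delta'.
\]
This proves the first assertion.

For the second, let $b$ be a vector with at most $s$ nonzero entries, and suppose that $\|x-b\|_{\max}\le a$. Then $\|\mathcal H_s(x)-b\|_{\max}\le2a$. Indeed, if a coordinate $i$ with $b_i\ne0$ is discarded, some coordinate outside the support of $b$ is kept. This forces $|x_i|\le a$, and so $|b_i|\le2a$.

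Let $E_\ell=B^{(\ell)}-B$, whose columns have at most $2s$ nonzero entries. The argument of $\mathcal H_s$ in Eq.~\ref{iter} differs from $B$ by $(I-\hat H)E_\ell+(\hat B-\hat HB)$. Since $s\delta\le c$,
\[
\|E_{\ell+1}\|_{\max}\le4s\|I-\hat H\|_{\max}\|E_\ell\|_{\max}+C\delta'\le\tfrac12\|E_\ell\|_{\max}+C\delta'.
\]
After $\lceil\log_2n\rceil$ iterations, the error is at most $L/n+2C\delta'\lesssim\delta'$.
\end{proof}

\subsection{Nonlinear networks in continuous time}
Consider the gene expression model
\begin{equation}
\mathrm dx=b(x,s)\,\mathrm ds+\mathrm dW\,\sigma,\qquad x(0)=zV+\eta. \label{eqsde}
\end{equation}
Here $W$ is an independent standard Brownian motion, $\sigma$ is a constant matrix, and $b$ and its Jacobian $\nabla b$ in $x$ are continuous. There is an edge from gene $i$ to gene $j\ne i$ if $b_j$ depends on $x_i$. The mean regulation strengths are
\[
A=\frac1t\int_0^t\E\,\nabla b(x(s),s)\,\mathrm ds.
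\]

\begin{corollary}
\label{sde}
Assume conditions (1) and (2), and let $\eta$ be $L$-concentrated. Suppose that all absolute row and column sums of $\nabla b$ are at most $a$, and that $\|\sigma\|^2\le a$. Suppose that every edge has $|A_{ij}|\ge w$, where $0<w\le a$. If $t\le w/(4a^2)$ and $\delta\le cwt$, the following holds with probability at least $1-1/n$. The off-diagonal entries with $|\hat A_{ij}|>w/2$ are exactly the edges, and they have the same signs as $A_{ij}$.
\end{corollary}
\begin{proof}
Let $F(u)$ be the solution at time $t$ started from $u+\eta$. Its Jacobian is $J(t)$, where $J'=J\nabla b$ and $J(0)=I$. Note that $at\le1/4$. In both the maximum row sum norm and the maximum column sum norm, the iterated integral expansion shows that $J(t)-I$ has norm at most $e^{at}-1<1/2$. It also shows that $J(t)-I-\int_0^t\nabla b\,\mathrm ds$ has norm at most $e^{at}-1-at\le a^2t^2$. The operator norm is at most the geometric mean of these two norms. Hence $\|\nabla F\|\le2$, $\tau\ge1/2$, and $\|(B-I)/t-A\|_{\max}\le a^2t$.

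The vector $F(u)$ is $2$-Lipschitz in $\eta$. By Gr\"onwall's inequality, adding a path $p$ with $p(0)=0$ to $W$ changes it by at most
\[
e^{at}\|\sigma\|\int_0^t|p'|\,\mathrm ds\le\Big(\int_0^t|p'|^2\,\mathrm ds\Big)^{1/2}.
\]
Gaussian concentration on Wiener space \cite{ledoux} and the assumption on $\eta$ show that $F(u)$ is $O(1)$-sub-Gaussian. Thus conditions (3) and (4) hold with a larger constant. Theorem~\ref{main} gives $\|\hat A-A\|_{\max}\le a^2t+C\delta/t<w/2$. Finally, $A_{ij}=0$ for off-diagonal pairs that are not edges.
\end{proof}

\section{Performance compared with all other methods}
\label{sec4}
For the lower bounds, we allow $N\ge2$ evenly spaced time points, with $m$ cells at each. The case $N=4$ is the design used by QWENDY. Take $V$ as in condition (1), $z\sim N(0,I_k)$ and $\eta\sim N(0,I_n)$. Each cell follows
\[
X^{(0)}=zV+\eta,\qquad X^{(s+1)}=X^{(s)}B+\xi^{(s)}.
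\]
All networks used below have at most two nonzero entries in each row and column. They satisfy conditions (1)--(4) with an absolute constant $L$.

\begin{theorem}
\label{lower}
Let $n\ge32$, $k\ge1$ and $0<\varepsilon\le1/6$. There is $c_N>0$, depending only on $N$, with the following property. In each case below, every estimator has entrywise error greater than $\varepsilon$ with probability at least $1/2$ for some such network.

\noindent(a) There is no intrinsic noise, the cells are unpaired, and $m\le c_N\sqrt{k\log n}/\varepsilon$.

\noindent(b) The $\xi^{(s)}$ are independent $N(0,I_n)$ vectors, all $Nm$ cells are followed through all time points, and $m\le c_N\varepsilon^{-2}\log n$.
\end{theorem}
\begin{proof}
Put $M=\lfloor n/2\rfloor$. In each case we construct networks $B_1,\ldots,B_M$ that differ pairwise by at least $3\varepsilon$ in some entry. An estimate with error at most $\varepsilon$ then identifies the network. Let $P_\ell$ be the law of the data under $B_\ell$, and $P_0$ the law under $B=I$. By Fano's inequality \cite{cover}, the average probability of correct identification is at most
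\begin{equation}
\frac{\max_\ell\mathrm{KL}(P_\ell\,\|\,P_0)+\log2}{\log M}. \label{fano}
\end{equation}
Since $M\ge16$, it suffices to make each divergence at most $(\log M)/4$.

(a) Let $\sin\theta=3\varepsilon$ with $0<\theta\le\pi/6$, so that $\theta\le4\varepsilon$. Let $B_\ell$ act on genes $2\ell-1,2\ell$ by the rotation
\[
U=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},
\]
and on the other genes by the identity. This network has one negative feedback loop.

Reveal to the estimator the matrix $Z$ whose rows are the program activities of all $Nm$ cells. Given $Z$, the columns of the matrix of initial states are independent, each with law $N(0,\Gamma)$, where
\[
\Gamma=I+ZZ^\T/k.
\]
Suppose that cell $a$ is measured at step $s_a$. Only the columns $2\ell-1,2\ell$ distinguish $P_\ell$ from $P_0$. Under $P_0$, their covariance matrix $G$ has $2\times2$ blocks $\Gamma_{ab}I$. Under $P_\ell$, their covariance matrix $G'$ has blocks $\Gamma_{ab}U^{s_b-s_a}$.

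Both $G$ and $G'$ have all eigenvalues at least $1$, and their diagonal blocks agree. The conditional divergence is at most the sum of the divergences in both directions, which is
\[
\frac12\big\|G^{-1/2}(G'-G)G'^{-1/2}\big\|_\F^2\le\frac12\|G'-G\|_\F^2\le N^2\theta^2\sum_{a\ne b}\Gamma_{ab}^2.
\]
The last step uses $\|U^d-I\|_\F^2\le2d^2\theta^2$. For $a\ne b$, we have $\E\Gamma_{ab}^2=1/k$. Averaging over $Z$ gives
\[
\mathrm{KL}(P_\ell\,\|\,P_0)\le16N^4m^2\varepsilon^2/k,
\]
which is small enough for a suitable $c_N$.

(b) Let $B_\ell=I+3\varepsilon\,e_{2\ell-1}e_{2\ell}^\T$, and reveal $V$. Gene $2\ell-1$ has second moment $2+s\le N$ at each step $s\le N-2$. Each transition of each cell contributes at most $9\varepsilon^2N/2$ to the divergence. The chain rule gives $\mathrm{KL}(P_\ell\,\|\,P_0)\le5N^3m\varepsilon^2$, which is again small enough.
\end{proof}

For $N=2$, the difficulty in (a) does not depend on feedback. The identity
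\[
U\begin{pmatrix}1&\sin\theta\\0&\cos\theta\end{pmatrix}=\begin{pmatrix}\cos\theta&0\\ \sin\theta&1\end{pmatrix}
\]
shows that the same rotation reverses an edge. Multiply every $B_\ell$ on the right by a fixed block diagonal matrix made of these upper triangular blocks. The divergences are unchanged. Thus the bound also applies to finding one reversed edge among $M$ disjoint edges.

\section{Conclusion}
\label{sec5}
Under conditions (1)--(4), with $L$ large enough to include the examples of Section~\ref{sec4}, Theorems~\ref{main} and~\ref{lower} determine the required number of cells up to a constant factor. For $\varepsilon\le1/6$ and $C\varepsilon^{-2}\log n\le k\le c\varepsilon^2n$, it is of order
\[
\sqrt{k\log n}/\varepsilon.
\]
Two time points attain this order for nonlinear dynamics. Four evenly spaced time points cannot improve it in the worst case, even for linear dynamics.

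The proof of Theorem~\ref{lower} explains the square root. Two unrelated cells have correlation of order $k^{-1/2}$ across genes. The $m^2$ pairs of cells from different time points therefore act like $m^2/k$ cells measured twice, as long as $m\le k$. For sparse linear networks with $s\delta\le c$ and $k\le m\le(n\log n)/k$, Theorem~\ref{sparse} gives the error $O(\sqrt{(\log n)/m})$. By Theorem~\ref{lower}(b), killing the cells then costs only a constant factor in the worst case.

\section{Discussion: the scope of the assumptions}
\label{sec6}
The essential assumption is that the initial programs are random and independent of the dynamics being inferred. It is intended for a population whose heterogeneity arose before a new stimulus was applied. It is not appropriate for a population at the steady state of the network, whose covariance is produced by that network. It also excludes a few programs that dominate all the others.

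For nonlinear dynamics, the mean Jacobian can miss a regulation whose positive and negative effects cancel. The bound on $\|\nabla F\|$ restricts strong hubs, and condition (4) restricts the length of the time interval. The proof uses Gaussian loadings and an additive initial state, and we have not extended it to count models at time $0$.

We do not claim that the term $\sqrt{k/n}$ is necessary. The constants have not been optimized, and the method has not been tested on data. How closely experimental populations satisfy the independence assumption remains to be determined.

\end{document}
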